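# The Price of Anarchy for Age of Information in Parallel Queues With and Without Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $n\ge2$ Poisson sources that route status updates at random to $K$ heterogeneous exponential servers with losses in service. Each source chooses its routing probabilities to minimize its own exact average Age of Information (AoI). For sources of equal rate and preemptive queues without buffer, we prove that the worst-case price of anarchy is exactly 2. The worst-case ratio to a central controller that observes the network and also decides when to sample, with the same total update rate, is exactly 4. For unequal rates the sharp constants are $2R$ and $4R$, where $R$ is the mean rate divided by the smallest one. The bounds hold for all coarse correlated equilibria, and hence for the long-run averages of no-regret learning. A single buffer place makes the price of anarchy unbounded. For M/M/1/(N+1)\* queues with fixed $N\ge1$ and equal source rates, it is $O((1+K/n)^{\gamma})$ with $\gamma=N^2/(2(N+1)^2+2)$. Pure Nash equilibria attain this order when $n\ge N+2$ and $K/n$ is large.

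## I. Introduction

The AoI of a source is the time elapsed since the generation of its freshest update at the monitor [2]. When updates can take several paths, a source must decide how to divide its traffic, and this decision affects the freshness of the other sources.

Much of the work on parallel servers concerns the computation and optimization of the average AoI [3]–[5]. Strategic sources have mostly been studied on one shared channel. Yates and Kaul [6] discuss equilibrium update rates. In the single-channel game of [7], the price of anarchy (the worst ratio of equilibrium cost to optimal cost) is $2-1/n$ for $n$ sources with equal service rates, and it is unbounded otherwise. Server selection is considered in [8]. A mean field game for offloading to an edge server is analyzed in [9], which leaves the comparison with a central optimum for future work.

Our starting point is the paper of Doncel and Assaad [1], who introduced an AoI routing game on parallel M/M/1/(N+1)\* queues. Since the exact AoI is hard to compute, their players minimize an upper bound that does not account for losses. They prove convergence to an equilibrium in a mean field limit. Their analysis does not say how much freshness is lost by leaving the routing to the sources.

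For delay, that question has a known answer. The price of anarchy of parallel queues can approach the number of servers when users are infinitesimal [10], and it is of order $\sqrt n$ with $n$ dispatchers [11]. Those analyses use the fact that delay is a sum over the queues. The AoI is the expectation of a minimum over the queues, so it depends on the whole age distribution of each one.

We answer the question for the exact AoI, with finitely many sources and arbitrary service and loss rates. Table I summarizes the results.

| Queues | Benchmark | Worst-case ratio | Theorems |
|---|---|---|---|
| No buffer | Best probabilistic routing | Exactly $2$ | 1, 2 |
| No buffer | Best central controller | Exactly $4$ | 1, 2 |
| Fixed buffer size $N\ge1$ | Best probabilistic routing | $\Theta((K/n)^\gamma)$ for $n\ge N+2$ and large $K/n$ | 3, 4 |

*Table I: AoI at equilibrium relative to a benchmark, for sources of equal rate.*

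The exponent $\gamma$ is $1/10$ for one buffer place and $1/5$ for two, and it tends to $1/2$ as $N$ grows.

Our upper bounds test an equilibrium against one deviation built from an optimal solution, as in the work of Vetta [12] and Roughgarden [13]. Here the comparison is made between hazard rates of the age. The factor 2 separating our two benchmarks has the same origin as in the analysis of randomized scheduling in [14].

Section II defines the game. Sections III and IV treat queues without and with buffer, and Section V concludes. Two proofs are given in the appendices.

## II. AoI and the Routing Game

### A. Model

Source $i\in\{1,\dots,n\}$, $n\ge2$, generates updates as an independent Poisson process of rate $\lambda_i>0$. Let
$$\lambda=\sum_i\lambda_i,\qquad \sigma_i=\frac{\lambda_i}{\lambda},\qquad R=\frac1{n\min_i\sigma_i}\ge1 .$$
Source $i$ sends each update to queue $j$ with probability $p_{ij}$. We take the flows $x_{ij}=\lambda_ip_{ij}$ as its strategy. The load of queue $j$ is $L_j=\sum_ix_{ij}$. A *load vector* is any nonnegative vector of length $K$ with sum $\lambda$.

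The packet in service at queue $j$ is delivered at rate $\mu_j>0$ and lost at rate $\theta_j\ge0$. Put $\nu_j=\mu_j+\theta_j$. Each queue has $N$ waiting places and serves in order of arrival. An arrival to a full queue replaces the last packet. For $N=0$, it therefore preempts the packet in service.

The monitor keeps the freshest delivered update of each source. (The transition tables of [1] let a late packet overwrite a fresher one. We do not use them.)

Consider queue $j$ in steady state, with a tagged flow $x$ and other traffic of rate $y$. Let $F_j(t;x,y)$ be the probability that no tagged packet both arrives and is delivered in $[0,t]$, and let $H_j=-\log F_j$. By Poisson splitting the queues are independent. Hence, as observed for one source in [5], the average AoI of source $i$ is
$$\Delta_i(\mathbf x)=\int_0^\infty\exp\Big(-\sum_jH_j(t;x_{ij},L_j-x_{ij})\Big)dt. \tag{1}$$
We call the sum in (1) the *cumulative hazard* of source $i$, and its derivative in $t$ the *hazard*.

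### B. Equilibria and Benchmarks

**Definition 1.** A random profile $\mathbf X$ is an *$\eta$-coarse correlated equilibrium* ($\eta$-CCE) if
$$\mathbb E\Delta_i(\mathbf X)\le\mathbb E\Delta_i(\mathbf z,\mathbf X_{-i})+\eta$$
for every source $i$ and every strategy $\mathbf z$ of that source. A deterministic $0$-CCE is a *pure Nash equilibrium* (NE).

Each $F_j$ is continuous in $(x,y)$, since it comes from a finite Markov chain. Some $x_{ij}$ is at least $\lambda_i/K$, so Lemmas 1 and 4 below give the integrand in (1) a uniform exponential tail. The costs are therefore continuous, and a mixed NE exists [15]. Every mixed NE is a $0$-CCE.

The benchmarks for probabilistic routing are
$$\mathrm{OPT}=\min_{\mathbf x}\frac1n\sum_i\Delta_i(\mathbf x)\ \le\ \mathrm{OPT}_{\max}=\min_{\mathbf x}\max_i\Delta_i(\mathbf x).$$

We also consider *central controllers*. A controller starts with an empty system and observes the entire past. It decides when each source is sampled and where each update is sent. At each server it may store, reorder, preempt, resume and discard packets, and one packet is served at a time. The expected number of packets sent to the servers in $[0,T]$, including copies, must be at most $\lambda T+o(T)$.

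Let $\mathrm{CEN}$ be the infimum over controllers of the long-run expected AoI, averaged over time and sources. Then $\mathrm{CEN}\le\mathrm{OPT}$ for every buffer size.

### C. A Deviation

Fix a random profile $\mathbf X$, a source $i$ and a load vector $\mathbf L^*$. Let $y_j=\sum_{k\ne i}X_{kj}$, and define
$$z_j=\frac{\sigma_i}{2-\sigma_i}(L_j^*+\mathbb Ey_j),\qquad w_j=z_j+y_j. \tag{2}$$
Since $\sum_jy_j=(1-\sigma_i)\lambda$, we have $\sum_jz_j=\lambda_i$. Thus $\mathbf z$ is a strategy of source $i$, and $w_j$ is the load after it deviates to $\mathbf z$. Moreover,
$$z_j=\frac{\sigma_i}2(L_j^*+\mathbb Ew_j). \tag{3}$$

## III. Queues Without Buffer

In this section $N=0$. For $s>0$ we write
$$e_s(t)=\int_0^te^{-su}du,\qquad \varphi_s(t)=\int_0^te_s(u)\,du.$$

### A. The M/M/1/1 Queue

**Lemma 1.** For one queue with $L=x+y>0$,
$$\mu x\,e_{L+\nu}(t)\le\partial_tH(t;x,y)\le\mu\frac xL\min\{1,Le_\nu(t)\}. \tag{4}$$

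*Proof.* Let $P(t)$ be the probability that no tagged packet arriving after time $0$ has been delivered by time $t$, and that one such packet is in service at time $t$. Then
$$F'=-\mu P,\qquad P'=x(F-P)-(y+\nu)P.$$
The ratio $b=P/F\in[0,1]$ satisfies $\partial_tH=\mu b$, $b(0)=0$ and
$$b'=x-(L+\nu)b+\mu b^2=(x-\mu b)(1-b)-(y+\theta)b.$$

Dropping $\mu b^2$ gives the lower bound. Since $\mu b^2\le\nu b$, we have $b'\le x-Lb$, and so $b\le x/L$. The second expression shows that $b'\le0$ whenever $\mu b\ge x$, so $\mu b\le x$ at all times. Hence $\mu b^2\le Lb$ and $b'\le x-\nu b$, which gives $b\le xe_\nu(t)$. ∎

**Proposition 1.** Each $\Delta_i$ is convex in the strategy of source $i$, with bounded gradient. A pure NE exists.

*Proof.* Generate the deliveries and losses of a queue by Poisson clocks of rates $\mu$ and $\theta$. Call $u\in[0,t]$ *good* if the first event after $u$, among clock ticks and untagged arrivals, is a delivery tick before time $t$. Some tagged packet arrives and is delivered in $[0,t]$ exactly when there is a tagged arrival at a good time.

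The measure $W(t)\le t$ of the good set does not depend on the tagged traffic. Therefore $F(t;x,y)=\mathbb Ee^{-xW(t)}$, and
$$\Delta_i=\int_0^\infty\mathbb E\exp\Big(-\sum_jx_{ij}W_j(t)\Big)dt.$$
This is convex in $(x_{ij})_j$. The gradient is bounded because $W_j(t)\le t$ and the integrand has a uniform exponential tail. A game with compact convex strategy sets and continuous costs, each convex in the player's own strategy, has a pure NE [16]. ∎

**Remark 1.** The NE need not be unique. Take $n=K=2$, $\mu_j=1$, $\theta_j=0$ and $\lambda_i=1/2$, and give each source its own queue. The derivative of a source's AoI in the flow to its own queue is $-4$. The derivative in the flow to the other queue is
$$-\int_0^\infty(2e^{-t/2}-e^{-t})\varphi_{3/2}(t)\,dt=-\frac{18}5.$$
By convexity, both such assignments are equilibria. By symmetry, so is uniform routing.

### B. Upper Bound on the AoI at Equilibrium

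For a load vector $\mathbf L$, define
$$\psi_j(t)=\int_0^t\min\{1,L_je_{\nu_j}(u)\}\,du,\qquad\Phi_{\mathbf L}=\sum_j\mu_j\psi_j,\qquad J(\mathbf L)=\int_0^\infty e^{-\Phi_{\mathbf L}(t)/n}dt.$$
Each $\psi_j$ is convex and vanishes at $0$, and $\Phi_{\mathbf L}$ increases strictly to infinity. Let $J^*=\inf_{\mathbf L}J(\mathbf L)$. It is positive because $\Phi_{\mathbf L}(t)\le t\sum_j\mu_j$.

**Lemma 2.** $\mathrm{OPT}\ge J^*$ and $\mathrm{CEN}\ge J^*/2$.

*Proof.* In a profile with loads $\mathbf L$, (4) shows that the cumulative hazards of the $n$ sources sum to at most $\Phi_{\mathbf L}$. Jensen's inequality in (1) gives $\frac1n\sum_i\Delta_i\ge J(\mathbf L)$. The second claim is proved in Appendix A. ∎

The next lemma shows that a source can secure a share of $\Phi_{\mathbf L^*}$ whatever the others do.

**Lemma 3.** Let $\mathbf z$ be given by (2), and let $\Phi=\Phi_{\mathbf L^*}$. Then
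$$\mathbb E\Delta_i(\mathbf z,\mathbf X_{-i})\le2\int_0^\infty e^{-\sigma_i\Phi(t)}dt. \tag{5}$$
If $\mathbf X$ is deterministic, then also
$$\Delta_i(\mathbf z,\mathbf X_{-i})\le\int_0^\infty e^{-\sigma_i\Phi(t)/2}dt. \tag{6}$$

*Proof.* For $t>0$,
$$e_s(t)^2\ge\iint_{u,v\ge0,\ u+v\le t}e^{-s(u+v)}du\,dv=\int_0^tue^{-su}du=-\partial_se_s(t).$$
Thus $\partial_s(1/e_s)\le1$, and $1/e_{\nu+w}\le1/e_\nu+w$ for $w\ge0$. It follows that
$$(L+w)e_{\nu+w}\ge\frac{L+w}{1/e_\nu+w}\ge\min\{1,Le_\nu\}.$$
Integrating, with $\psi_j$ defined from $\mathbf L^*$, we get
$$(L_j^*+w_j)\varphi_{\nu_j+w_j}(t)\ge\psi_j(t). \tag{7}$$

By (4), the cumulative hazard after the deviation is at least
$$B(t)=\sum_j\mu_jz_j\varphi_{\nu_j+w_j}(t).$$
If $\mathbf X$ is deterministic, (3) and (7) give $B\ge\sigma_i\Phi/2$. This proves (6).

For random $\mathbf X$ we work with quantiles. Fix $a>0$, let $Q=B^{-1}(a)$, and put $t=\mathbb EQ/2$. This number is finite and positive because the $w_j$ are bounded. We claim that
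$$\Big(\mathbb E\sqrt{Q\psi_j(Q)}\Big)^2\ge4t\psi_j(t). \tag{8}$$
This is trivial if $L_j^*=0$. Otherwise, the tangent to $\psi_j$ at $t$ has the form $u\mapsto m(u-t_0)$, with $m>0$ and $0\le t_0<t$. By convexity, $\sqrt{Q\psi_j(Q)}\ge\sqrt m\,(Q-t_0)$. The left side of (8) is then at least
$$m(2t-t_0)^2\ge4mt(t-t_0)=4t\psi_j(t).$$

The Cauchy–Schwarz inequality, (7) and (8) yield
$$(L_j^*+\mathbb Ew_j)\,\mathbb E[Q\varphi_{\nu_j+w_j}(Q)]\ge4t\psi_j(t).$$
Multiply by $\mu_j\sigma_i/2$, sum over $j$ and use (3):
$$2ta=\mathbb E[QB(Q)]\ge2\sigma_it\,\Phi(t).$$
Hence $\mathbb EB^{-1}(a)\le2\Phi^{-1}(a/\sigma_i)$. Finally,
$$\mathbb E\int_0^\infty e^{-B(t)}dt=\int_0^\infty e^{-a}\,\mathbb EB^{-1}(a)\,da\le2\int_0^\infty e^{-a}\Phi^{-1}(a/\sigma_i)\,da,$$
and the last expression is the right side of (5). ∎

**Theorem 1.** Let $N=0$.

(i) In every $\eta$-CCE, every source satisfies
$$\mathbb E\Delta_i\le\min\{2R\cdot\mathrm{OPT},\ 4R\cdot\mathrm{CEN}\}+\eta.$$

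(ii) If $\max_i\lambda_i\le r\min_i\lambda_i$, then every pure NE satisfies
$$\frac1n\sum_i\Delta_i\le\frac{(r+1)^2}{2r}\,\mathrm{OPT}.$$

*Proof.* For $0<\kappa\le1$, convexity gives $\kappa\Phi(t)\ge\Phi(\kappa t)$. So, for all $\kappa>0$,
$$\int_0^\infty e^{-\kappa\Phi(t)/n}dt\le\max\{1,1/\kappa\}\,J(\mathbf L^*).$$
Since $\mathbf L^*$ is arbitrary, (5) gives $\mathbb E\Delta_i\le2RJ^*+\eta$. Lemma 2 now proves (i).

For (ii), choose the time unit so that all $\lambda_i$ lie in $[1,r]$. Write $\bar\lambda=\lambda/n=1+p(r-1)$ with $p\in[0,1]$. By (6), $\Delta_i\le\max\{1,2\bar\lambda/\lambda_i\}J^*$. For fixed $\bar\lambda$ this factor is convex in $\lambda_i$, so its mean over the sources is at most
$$2\bar\lambda(1-p)+p\max\{1,2\bar\lambda/r\}.$$
While $2\bar\lambda<r$, this expression has derivative $2(r-2\bar\lambda)+1>0$ in $p$. When $2\bar\lambda\ge r$, it equals $2\bar\lambda(r+1-\bar\lambda)/r$, which is at most $(r+1)^2/(2r)$. ∎

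### C. Tightness of the Upper Bound

**Theorem 2.** For all $R\ge1$ and $r\ge1$, none of the constants $2R$, $4R$ and $(r+1)^2/(2r)$ can be lowered. This holds even for pure NE with $K=2$, and with $\mathrm{OPT}_{\max}$ in place of $\mathrm{OPT}$.

*Proof.* We adapt Pigou's two-link example, using a slow reliable server and a fast lossy one. Fix $n\ge4$ and shares $\sigma_i\le2/n$, and let $q=1-3/n$. For small $\delta>0$, take
$$\lambda=1/\delta,\qquad\mu_1=\nu_1=1,\qquad\mu_2=q/\delta,\qquad\nu_2=1/\delta^2.$$
All $o(1)$ terms refer to $\delta\to0$.

*Equilibria.* Take a pure NE and put $\ell=\delta L_1=\sum_k\sigma_kp_{k1}$. Choose $i$ with the smallest $p_{i1}$, so that $p_{i1}\le\ell$. Let $u=x_{i1}/L_1$, with $u=0$ if $L_1=0$, and let $d=\sigma_ip_{i2}$. Then
$$u\le\sigma_i,\qquad d\ge\sigma_i(1-\ell),\qquad\sigma_i=u\ell+d,\qquad\ell+d\le1.$$

By (4), the hazard of source $i$ is at most $u+qd$, so $\Delta_i\ge1/(u+qd)$. A source of rate $x$ that uses a single queue of load $L$ has average AoI $(L+\nu)/(\mu x)$ [1, Prop. 1]. Moving all its traffic to queue 1 would thus give source $i$ the AoI $(\ell+d+\delta)/\sigma_i$. The equilibrium condition implies
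$$u\ell+d\le(u+qd)(\ell+d+\delta).$$
Therefore $d\,(1-\sigma_i-q(1+\delta))\le\sigma_i\delta$. For $\delta<1/n$ this gives $(1-\ell)(1/n-\delta)\le\delta$, so $\ell\to1$.

By (4) again, every source $k$ has hazard at most $\sigma_k(p_{k1}/\ell+qp_{k2})\le\sigma_k/\ell$. Thus
$$\Delta_k\ge(1-o(1))/\sigma_k. \tag{9}$$

*Optimal routing.* The numbers $u_i=(1+q)/n-q\sigma_i$ are positive and sum to 1. Let source $i$ send flow $u_i/\sqrt\delta$ to queue 1 and the rest to queue 2. By (4) and $\varphi_s(t)\ge(t-1/s)^+/s$, its cumulative hazard is at least $(u_i+q\sigma_i-o(1))(t-o(1))^+$. Hence
$$\mathrm{OPT}_{\max}\le\frac n{1+q}+o(1). \tag{10}$$

*A controller.* Give the sources turns in cyclic order. During its turn, a source is sampled at Poisson rate $\lambda$, with flow $1/\sqrt\delta$ to queue 1 and the rest to queue 2. At the first delivery, both queues are emptied and the turn ends.

The turn lengths are i.i.d. copies of a variable $V$. By (4) with $y=0$, the first two moments of $V$ tend to those of an exponential variable of rate $1+q$. The age of a source is at most the time since its last completed turn began. If $S$ is a sum of $n$ turns, the renewal-reward formula gives
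$$\mathrm{CEN}\le\mathbb EV+\frac{\mathbb ES^2}{2\mathbb ES}=\frac{n+3}{2(1+q)}+o(1). \tag{11}$$

*The ratios.* For Theorem 1(i), take $\sigma_1=1/(nR)$ and make the other shares equal. Then $\Delta_1\ge nR(1-o(1))$. For Theorem 1(ii), take $n$ even and give half of the sources $r$ times the rate of the others. Then $\frac1n\sum_k1/\sigma_k=n(r+1)^2/(4r)$. In both cases, use (9)–(11) and let $\delta\to0$, then $n\to\infty$. ∎

### D. Distributed Learning and Comparison With [1]

Suppose that the game is repeated, with each source paying its stationary AoI in each round. In round $m$, each source takes a projected gradient step of size $m^{-1/2}$ on its own cost. It needs only its own flows and each queue's load, service rate and loss rate.

For convex costs with bounded gradients on a compact convex set, this algorithm has average regret $O(T^{-1/2})$ after $T$ rounds [17]. By Proposition 1, a uniformly chosen round is then an $O(T^{-1/2})$-CCE. Theorem 1 gives the following.

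**Proposition 2.** Let $N=0$. From any starting point, the iterates satisfy, for every source $i$,
$$\frac1T\sum_{m=1}^T\Delta_i(\mathbf x^{(m)})\le\min\{2R\cdot\mathrm{OPT},\ 4R\cdot\mathrm{CEN}\}+O(T^{-1/2}),$$
where the implied constant depends on the system.

**Remark 2.** The equilibrium of the upper-bound game in [1] has no constant guarantee. Take two sources of rate 1 and no losses, with $\mu_1=1$ and $\mu_j=K^{-2}$ for $j>1$. A symmetric equilibrium of that game satisfies $p_j=\sqrt{p_j+\mu_j}/Z$, where $Z$ is a normalizing constant. Then $p_j\ge Z^{-2}$, so $Z^2\ge K$ and $p_1\le\sqrt{2/K}$. By (4), the true AoI is at least $(\sqrt{2/K}+1/K)^{-1}$. Sending everything to queue 1 gives AoI 3.

## IV. Queues With Buffer

Now let $N\ge1$, and put
$$M=N+1,\qquad\alpha=M+\frac1M,\qquad\gamma=\frac12-\frac1\alpha=\frac{N^2}{2(M^2+1)}.$$
In this section and in Appendix B, $c$ and $C$ denote positive constants that depend only on $N$ and may change from line to line.

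### A. The M/M/1/(N+1)\* Queue

With many queues, the AoI is governed by unusually quick deliveries. For a unit-rate server, the probability that a packet arrives and finishes within a short time $t$ is of order $t^2$ at load 1. It is of order $t^M$ in saturation. At an intermediate overload, the queue is rarely empty and its last packet is not refreshed often enough. The probability then falls to order $t^\alpha$. The next lemma shows that no overload is worse.

**Lemma 4.** For one queue with $L=x+y$,
$$H(t;x,y)\ge c\,\frac{\mu x}{L+\nu}\,t\min\{1,\nu t\}^{\alpha-1}. \tag{12}$$
If $L\le\nu$, the exponent $\alpha-1$ may be replaced by 1.

*Proof.* Assume $x>0$ and rescale time so that $\nu=1$. End services at the ticks of a unit-rate Poisson clock. Each packet is tagged with probability $x/L$, and each finished packet is delivered with probability $\mu$. These marks are independent and do not affect the movement of packets. Thus $H\ge1-F\ge\mu(x/L)D(t)$, where $D(t)$ is the probability that some packet both arrives and finishes service in $[0,t]$.

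Let $t\le1$. From any initial state, an arrival in $[0,t/2]$ followed by $M$ ticks in $(t/2,t]$ ensures such a packet. Indeed, each tick advances the foremost new packet, and only a new packet can replace it. Hence
$$D(t)\ge c\min\{1,Lt\}\,t^M. \tag{13}$$
If the queue starts empty, one tick is enough. The queue is empty with probability $(1+L+\dots+L^M)^{-1}$, so
$$D(t)\ge c\max\{1,L\}^{-M}\min\{1,Lt\}\,t. \tag{14}$$

If $L\le1$, (14) gives $D\ge cLt^2$. If $Lt\ge1$, (13) gives $D\ge ct^M$. If $1<L<1/t$, a weighted geometric mean of (13) and (14) gives
$$D(t)\ge c\,(Lt^{M+1})^{N/M}(L^{-N}t^2)^{1/M}=ct^\alpha.$$
Since $\alpha>M\ge2$, both claims follow for $t\le1$.

For $t>1$, use $\lfloor t\rfloor$ disjoint unit intervals. By (13), given the past, a tagged packet arrives and is delivered within each interval with probability at least $c\mu x/(L+1)$. Thus $H\ge c\lfloor t\rfloor\mu x/(L+1)$. ∎

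### B. Upper Bound on the AoI at Equilibrium

**Theorem 3.** Let $N\ge1$. For all arrival, service and loss rates, every $\eta$-CCE and every source satisfy
$$\mathbb E\Delta_i\le C\,R\,(1+K/n)^\gamma\,\mathrm{OPT}+\eta.$$

*Proof.* Let $\mathbf L^*$ be the loads of a profile attaining $\mathrm{OPT}$, and let $r_j=\mu_j\min\{1,L_j^*/\nu_j\}$.

Since $N\ge1$, a packet in service is never replaced. Services at queue $j$ therefore start at stationary rate at most $\min\{L_j^*,\nu_j\}$. Each one ends in a delivery within time $t$ with probability at most $(\mu_j/\nu_j)\min\{1,\nu_jt\}$. So the expected number of sources with age at most $t$ is at most
$$A(t)=\sum_jr_jt\min\{1,\nu_jt\}.$$
Define $t^*$ by $A(t^*)=n$. As $A(t)/t$ is nondecreasing,
$$\mathrm{OPT}\ge\int_0^{t^*}(1-t/t^*)\,dt=t^*/2. \tag{15}$$

Put $\delta=\min\{1,\sqrt{n/(2K)}\}$, $\kappa=\delta^{-2\gamma}$ and $T=\kappa t^*$. Since $r_j\le\nu_j$, the queues with $\nu_jt^*<\delta$ contribute at most $K\delta^2\le n/2$ to $A(t^*)$. For $u\ge\delta$ we have $\kappa^\alpha u^{\alpha-2}\ge1$, and so $\kappa\min\{1,\kappa u\}^{\alpha-1}\ge\min\{1,u\}$. Applying this to the remaining queues gives
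$$T\sum_jr_jm_j\ge n/2,\qquad\text{where } m_j=\min\{1,\nu_jT\}^{\alpha-1}. \tag{16}$$

Let source $i$ deviate to (2). Using (12) for $t\ge T$,
$$\Delta_i(\mathbf z,\mathbf X_{-i})\le T+C\Big(\sum_j\frac{\mu_jz_jm_j}{w_j+\nu_j}\Big)^{-1}.$$
A weighted harmonic mean is concave, so the expectation of the right side is at most its value at $\mathbb Ew_j$. By (3), $\mu_jz_j/(\mathbb Ew_j+\nu_j)\ge\sigma_ir_j/2$. With (16), this gives
$$\mathbb E\Delta_i(\mathbf z,\mathbf X_{-i})\le T+\frac{CT}{n\sigma_i}\le CRT.$$
The theorem follows from (15) and $\kappa=\max\{1,2K/n\}^\gamma$. ∎

### C. Tightness of the Upper Bound

**Theorem 4.** For each $N\ge1$ there is $k_0$ with the following property. If $n\ge N+2$ and $K\ge k_0n$, there is a system of $n$ equal-rate sources and $K$ identical lossless queues in which uniform routing is a pure NE and every source has
$$\Delta_i\ge c\,(K/n)^\gamma\,\mathrm{OPT}_{\max}.$$

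The proof is in Appendix B. In this system every queue carries an intermediate overload. All sources would gain if they sacrificed one queue and ran the others at load 1, but no source gains by moving alone.

## V. Conclusion

We determined how much freshness selfish probabilistic routing can lose in parallel exponential queues. Without buffers and with equal source rates, every equilibrium is within a factor 2 of the best routing and within a factor 4 of the best central controller. Both factors are sharp. With any fixed positive buffer size, the worst-case loss grows as a power of the number of queues per source, and we identified the exponent.

For buffered queues, we have not determined the exact order when $2\le n\le N+1$, nor the dependence of the constants on $N$. For queues without buffer, Proposition 2 controls time averages, and convergence of the iterates themselves remains open.

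## Appendix A: Proof of the Second Claim of Lemma 2

Fix a controller and $\zeta>0$. For each large $T$, there is a load vector $\mathbf L$ such that the expected number of packets sent to server $j$ in $[0,T]$ is at most $(1+\zeta)L_jT$.

Given the past at the time it is sent, a packet has an exponential service requirement of rate $\nu_j$. The expected service it receives before reaching age $u$ is therefore at most $e_{\nu_j}(u)$. So the expected time in $[0,T]$ that server $j$ spends on packets of age at most $u$ is at most
$$(1+\zeta)T\min\{1,L_je_{\nu_j}(u)\}.$$
Deliveries occur at rate $\mu_j$ during this time. Multiplying by $\mu_j$ thus bounds the expected number of packets that server $j$ delivers at age at most $u$.

A packet delivered at age $d$ keeps the age of its source at most $t$ for a time
$$(t-d)^+=\int_0^t\mathbf 1\{d\le u\}\,du.$$
The initial age accounts for at most a further time $t$ per source. Averaged over the sources, the expected fraction of $[0,T]$ with age at most $t$ is therefore at most
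$$t/T+(1+\zeta)\Phi_{\mathbf L}(t)/n.$$

Since $\Phi_{\mathbf L}^{-1}$ is concave, Jensen's inequality gives
$$J^*\le J(\mathbf L)=\int_0^\infty e^{-a}\Phi_{\mathbf L}^{-1}(na)\,da\le\Phi_{\mathbf L}^{-1}(n).$$
By convexity, $\Phi_{\mathbf L}(t)/n\le t/J^*$ for $t\le J^*$. Put $s=1/T+(1+\zeta)/J^*$. The expected average age over $[0,T]$ is at least
$$\int_0^{1/s}(1-st)\,dt=\frac1{2s}.$$
Let $T\to\infty$ and then $\zeta\to0$. ∎

## Appendix B: Proof of Theorem 4

*Step 1: The system.* Let $k=K/n$, $\mu_j=1$ and $\theta_j=0$. We will choose constants $U\ge1$ and $\varepsilon\in(0,1]$ that depend only on $N$. Put
$$\tau=(\varepsilon^{N/M}/k)^{1/\alpha},\qquad\rho=(\varepsilon\tau^{-N})^{1/M},\qquad t_1=\tau^{1-1/(2M)},\qquad\lambda_i=\rho k.$$
Since $\alpha=2+N^2/M$,
$$k\rho^{-N}\tau^2=1,\qquad\rho^M\tau^N=\varepsilon. \tag{17}$$
As $k\to\infty$, we have $\rho\to\infty$, $t_1/\tau\to\infty$ and $\rho t_1=\varepsilon^{1/M}\tau^{1/(2M)}\to0$.

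Until $U$ and $\varepsilon$ are chosen, the constants in $c$, $C$ and $O(\cdot)$ do not depend on them. The $o(1)$ terms refer to $k\to\infty$ with $U$ and $\varepsilon$ fixed. They are uniform in $n$ and in the stated ranges of the other variables.

Suppose first that each source sends flow $1/n$ to each of $K-1$ queues, and the rest to the last queue. By the last claim of Lemma 4, its cumulative hazard is at least $ck\,t\min\{1,t\}$. Hence
$$\mathrm{OPT}_{\max}\le Ck^{-1/2}. \tag{18}$$

Now let all sources but one route uniformly. At each queue they generate traffic $y=\rho v$, where $v=1-1/n\ge2/3$. Write the flow of the remaining source to a queue as $x=\rho u$, so that $L=\rho(u+v)$. Uniform routing corresponds to $u_0=1/n$. We write $F(t,u)$ and $H(t,u)$ for the functions of this queue.

*Step 2: Derivative bounds.* Condition on the initial queue length $l$ and on the number $m$ of tagged arrivals in $[0,t]$:
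$$1-F=\sum_{l=0}^M\pi_l(L)a_l(x),\qquad\pi_l(L)=\frac{L^l}{1+L+\dots+L^M},\qquad a_l(x)=\sum_{m\ge1}e^{-xt}\frac{(xt)^m}{m!}\beta_{l,m}.$$
Here $\beta_{l,m}$ is the conditional probability that one of these $m$ packets is delivered by time $t$. It depends on $t$ and $y$, but not on $x$.

Such a delivery needs at least $\min\{l+1,M\}$ ticks of the service clock. Thus
$$0\le\beta_{l,m}\le b_l:=\min\{1,t^{\min\{l+1,M\}}\}.$$
Differentiating the Poisson sum gives $a_l\le xtb_l$, $|a_l'|\le tb_l$ and $|a_l''|\le2t^2b_l$. Also $\pi_l\le L^{l-M}$ and $|\pi_l^{(d)}|\le C\pi_lL^{-d}$ for $d=1,2$. Since $x\le L$ and $\rho\le3L/2$,
$$|\partial_u^d(\pi_la_l)|\le C\rho t\,(1+\rho t)^{d-1}b_lL^{l-M},\qquad d=1,2. \tag{19}$$
There is no tick in $[0,t]$ with probability $e^{-t}$, so $F\ge e^{-t}$. Therefore, for all $t,u\ge0$,
$$|\partial_u^dH|\le C(1+\rho t)^2e^{2t},\qquad d=1,2. \tag{20}$$

*Step 3: Short times.* Let $t\le t_1$ and $\omega(t)=\rho^{-N}t^2/2$. By (17) and (19), for all $u\ge0$ and $d=1,2$,
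$$|\partial_u^d(\pi_la_l)|\le C\omega(t)\times\begin{cases}(u+v)^{-M},&l=0,\\ (\rho t)^l,&1\le l\le N,\\ \varepsilon(t/\tau)^N,&l=M.\end{cases}$$

We need the term $l=0$ more precisely. A single tagged packet arrives at a uniform time in $[0,t]$. It is delivered only if a tick follows before $t$. From an empty queue this also suffices, provided that there is no untagged arrival. Hence $\beta_{0,1}=(t/2)(1+O(\rho t))$. For $u\le U$ and $d=0,1,2$, it follows that
$$\partial_u^da_0=\tfrac12\rho t^2\big(\partial_u^du+o(1)\big),\qquad\partial_u^d\pi_0=\rho^{-M}\big(\partial_u^d(u+v)^{-M}+o(1)\big).$$

For $t\le t_1$ we also have $F=1-o(1)$ and $|\partial_uF|\le C\rho t=o(1)$. Let $f(u)=u(u+v)^{-M}$. Using $\partial_uH=-\partial_uF/F$ and $\partial_u^2H=-\partial_u^2F/F+(\partial_uF/F)^2$, we obtain
$$\partial_u^dH=\omega(t)\big[f^{(d)}(u)+O(\varepsilon(t/\tau)^N)+o(1)\big],\qquad u\le U,\ d=1,2, \tag{21}$$
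$$|\partial_uH|\le C\omega(t)\big[U^{-M}+\varepsilon(t/\tau)^N+o(1)\big],\qquad u\ge U. \tag{22}$$

*Step 4: The age under uniform routing.* Its tail is $G(t)=F(t,u_0)^K$. At $x=\rho/n$ and $t\le t_1$, we have $\pi_0\ge c\rho^{-M}$ and $a_0\ge e^{-xt}xt\beta_{0,1}\ge cxt^2$. By (17), $K(1-F)\ge c(t/\tau)^2$. For $t\le\tau$, the bounds $a_l\le xtb_l$ give $K(1-F)\le C(t/\tau)^2$. Thus
$$G(t)\le e^{-c(t/\tau)^2}\ \text{ on }[0,t_1],\qquad G(t)\ge\tfrac12\ \text{ on }[0,c\tau]. \tag{23}$$
Let $Z=\int_0^{t_1}G\omega\,dt$. By (23),
$$Z\ge c\rho^{-N}\tau^3,\qquad\int_0^{t_1}G(t)\,\omega(t)\,(t/\tau)^Ndt\le CZ. \tag{24}$$

For all $t$, Lemma 4 gives $G(t)\le\exp(-ck\,t\min\{1,t\}^{\alpha-1})$. Moreover, $kt_1^\alpha=\varepsilon^{N/M}\tau^{-\alpha/(2M)}$ grows as a positive power of $k$. The following integral therefore decays faster than every power of $k$, and in particular
$$\int_{t_1}^\infty G(t)(1+\rho t)^2e^{2t}dt=o(Z). \tag{25}$$

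*Step 5: Uniform routing is a best response.* Define
$$\Gamma(u)=\frac1Z\int_0^\infty G(t)H(t,u)\,dt.$$
For large $k$, (20) allows two differentiations under the integral. By (20)–(22), (24) and (25),
$$\Gamma^{(d)}(u)=f^{(d)}(u)+O(\varepsilon)+o(1),\qquad u\le U,\ d=1,2,$$
$$|\Gamma'(u)|\le C(U^{-M}+\varepsilon)+o(1),\qquad u\ge U.$$
A direct computation gives
$$f'(u)=\frac{v-Nu}{(u+v)^{M+1}},\qquad f''(u)=-\frac{M(2v-Nu)}{(u+v)^{M+2}}.$$
So $f''\le-c$ on $[0,v/N]$, and $f'\le0$ on $[v/N,\infty)$. Since $n\ge M+1$, we have $u_0<v/N$ and $f'(u_0)=1-M/n\ge1/(M+1)$.

Choose $U$ large, then $\varepsilon$ small, and then $k_0$ large. For $k\ge k_0$, the function $\Gamma$ is concave on $[0,v/N]$, and $\Gamma'(u)\le\Gamma'(u_0)$ for all $u\ge v/N$. Consequently,
$$\Gamma(u)\le\Gamma(u_0)+\Gamma'(u_0)(u-u_0)\qquad\text{for all }u\ge0. \tag{26}$$

Consider any deviation $(u_1,\dots,u_K)$, so that $\sum_ju_j=Ku_0$. By (1) and $e^{-s}\ge1-s$, its average AoI is
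$$\int_0^\infty G(t)\,e^{-\sum_j[H(t,u_j)-H(t,u_0)]}dt\ \ge\ \int_0^\infty G\,dt-Z\sum_j[\Gamma(u_j)-\Gamma(u_0)]\ \ge\ \int_0^\infty G\,dt,$$
where the last step uses (26). Uniform routing is therefore a pure NE.

By (23), every source has AoI at least $c\tau\ge ck^{-1/\alpha}$ in this equilibrium. Comparison with (18) gives a ratio of at least $ck^{1/2-1/\alpha}=c(K/n)^\gamma$. ∎
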